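\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Strict Uniform Dominance with Nonlinear Noise Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker learns about a state by choosing symmetric unimodal noise for her signal, state by state. Achim and Ozbek (2025) show that, under a linear cost, every experiment is weakly dominated by one with uniform noise. We make the dominance strict and extend it to nonlinear costs. If the prior has a density and the decision problem is smooth, concave and nondegenerate, then every non-uniform experiment is strictly dominated by a uniform one. This holds for every cost of the averaged noise distribution that is monotone to first order and has curvature bounded above in the Wasserstein distance, including strictly convex costs. For linear costs and a class of concave costs, we obtain strict dominance without restrictions on the prior or smoothness, at all but countably many prices of information. Counterexamples show that with nonlinear costs even weak dominance can fail if the prior has atoms, if actions are binary, or if the cost is a hard capacity constraint.
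\end{abstract}

\section{Introduction}

Models of costly learning must specify what the decision-maker chooses and what she pays for. In the rational inattention model of \citet{sims}, she pays for the reduction in her uncertainty. \citet{ao} propose that she instead chooses the distribution of the noise in her signal, and pays for concentrating it near zero. Their main result is the \emph{uniform dominance principle}: any experiment with symmetric unimodal noise can be replaced, without loss, by one whose noise is uniform in every state.

Two questions remain if this principle is to explain uniform noise. The first is whether other noise distributions can be optimal as well, which a weak inequality does not rule out. The second is whether the principle is an artifact of linearity. Its proof writes the noise as a mixture of uniform distributions and keeps the best component. If the cost is convex, a mixture is cheaper than its components are on average, and that argument fails.

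Our main result, Theorem \ref{thm:main}, addresses both questions. Suppose that the prior has a density and that the decision problem is smooth, as is estimation under quadratic loss with bounded additive noise. Then every non-uniform experiment is \emph{strictly} dominated by a uniform one, for every cost in a class that we call regular. Regularity asks only for first-order monotonicity and an upper bound on curvature. The bound may be arbitrarily large, so the cost may reward mixing strongly. The result rests on the sharp edges of the uniform density. Reallocating noise among nearby states has little effect on the averaged noise, but it has a large effect on what is learned from signals near an edge.

Theorem \ref{thm:concave} allows arbitrary priors and payoffs, and a class of concave costs that contains the linear costs of Achim and Ozbek. Dominance is then strict at all but countably many prices of information. It is strict at every price if the payoff is concave and differentiable in an unconstrained action. Finally, we show that none of the three hypotheses of Theorem \ref{thm:main}, on the prior, the decision problem and the cost, can simply be deleted.

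\subsection*{Related Literature}

The closest work is \citet{ao}, from which we take the model. Their Theorem 1 is the linear case of part (i) of our Theorem \ref{thm:concave}. The representation of unimodal distributions as mixtures of uniform ones is due to \citet{khintchine}; see \citet{dj}. Other models that assign costs directly to experiments include \citet{dmr} and \citet{pst}.

Replacing a random noise level by a function of the state is a purification problem. The theorem of \citet{dww} matches finitely many integrals, whereas our costs may depend on the entire distribution of noise. In optimal transport, maps are dense among couplings with an atomless first marginal \citep{pratelli,bl}, and Proposition \ref{prop:approx} is an adaptation of this known fact. Density does not imply that an optimizer is a map. That conclusion is usually derived from a twist condition on the objective, as in \citet{gm}. We impose no such condition, and our objective depends on an endogenous decision rule that need not be continuous.

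Two ideas in the proofs have precedents elsewhere. \citet{mnp} establish a bang-bang property in a control problem by finding an oscillating perturbation with positive second variation. We follow this general strategy, with perturbations and estimates that are specific to uniform noise. The countable exceptional set in Theorem \ref{thm:concave} comes from a standard envelope argument \citep{ms}. \citet{wang} uses differentiability in the scale of the cost in a similar way, to obtain uniqueness in a two-state model with costs on posteriors.

\section{Model}

A state $\theta\in\R$ is drawn from a prior $F$. The decision-maker takes an action in $\mathcal A$, which is either a compact metric space or $\R^n$. Her utility $u(\theta,a)$ is Borel in $\theta$ and continuous in $a$. We assume that $\bar u(\theta)=\sup_a u(\theta,a)$ is $F$-integrable, and that so is $\max_{a\in A'}|u(\theta,a)|$ for each compact $A'\subseteq\mathcal A$.

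\subsection{Experiments}

The decision-maker observes $s=\sigma(\theta,x)$, where $x\in\R$ is noise, $\sigma$ is Borel, and each $\sigma(\theta,\cdot)$ is a continuous bijection of $\R$. Noise is \emph{additive} if $\sigma(\theta,x)=\theta+x$. We identify distributions on $\R$ with their distribution functions.

Let $H_\delta$ be the uniform distribution on $[-\delta,\delta]$, and fix an interval $D\subseteq(0,\infty)$ of feasible \emph{noise levels}. An \emph{experiment} $P$ assigns to each state a noise distribution
\[
P_\theta=\int_D H_\delta\,d\nu_\theta(\delta),
\]
where $\nu_\theta$ is a Borel probability kernel. By Khintchine's theorem, a distribution has an even density that is nonincreasing on $\R_+$ if and only if it is a mixture of the $H_\delta$, $\delta>0$, and the mixing distribution is unique. Thus $D=(0,\infty)$ covers all admissible experiments of \citet{ao}, while $D=(0,b]$ bounds the noise.

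We write $\mathcal E$ for the set of experiments, and identify experiments that agree $F$-almost everywhere. Let $\gamma_P$ denote the joint distribution of $(\theta,\delta)$. An experiment is \emph{uniform} if $\nu_\theta$ is a point mass for $F$-almost every $\theta$. Its noise level may depend on the state.

\subsection{Costs of information}

Let $P^F=\int P_\theta\,dF(\theta)$ be the averaged noise distribution, and let $\mathcal Q=\{P^F:P\in\mathcal E\}$. The cost of $P$ is
\[
C_F(P)=\lambda\,\Gamma(P^F),
\]
where $\lambda>0$ is the price of information and $\Gamma:\mathcal Q\to[0,\infty)$. This form expresses the consistency axiom of Achim and Ozbek. Their remaining axioms lead to the linear cost $\Gamma(Q)=\int c\,dQ$, with $c$ bounded, continuous, even and strictly decreasing on $\R_+$. We replace those axioms by one inequality. Let $\|\cdot\|$ be the $L^1(\R)$ norm, so that $\|Q'-Q\|=\int|Q'(x)-Q(x)|\,dx$ is the Wasserstein distance.

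\begin{definition}
The cost $\Gamma$ is \emph{regular} if for every $Q\in\mathcal Q$ there are a constant $K_Q\ge0$ and a bounded, continuous, even function $c_Q$, nonincreasing on $\R_+$, such that
\begin{equation}\label{eq:regular}
\Gamma(Q')\le\Gamma(Q)+\int c_Q\,d(Q'-Q)+K_Q\|Q'-Q\|^2\qquad\text{for all }Q'\in\mathcal Q.
\end{equation}
It is of \emph{concave type} if, for every $Q$, this holds without the last term and with $c_Q$ strictly decreasing on $\R_+$.
\end{definition}

The function $c_Q$ is the marginal noise cost at $Q$. Linear costs as above are of concave type, and so is the minimum of finitely many of them. A regular cost that is strictly convex is the concentration index
\[
\Gamma(Q)=\iint e^{-(x-y)^2}dQ(x)\,dQ(y).
\]
Here $c_Q(x)=2\int e^{-(x-y)^2}dQ(y)$ decreases on $\R_+$, because it does so for each $Q=H_\delta$. Integrating the remainder by parts in $x$ and $y$ shows that $K_Q=2$ works.

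\subsection{Benefits of information}

A decision rule is a Borel map $\psi:\R\to\mathcal A$. Its expected utility and the gross benefit of $P$ are
\[
U(P,\psi)=\iint u\bigl(\theta,\psi(\sigma(\theta,x))\bigr)\,dP_\theta(x)\,dF(\theta),\qquad B_F(P)=\max_\psi U(P,\psi).
\]
We assume that the maximum is attained. For compact $\mathcal A$ this follows from the measurable maximum theorem. Subscripts on $u$ and $\sigma$ denote partial derivatives.

\begin{definition}\label{def:smooth}
The decision problem is \emph{smooth} if
\begin{enumerate}[(i)]
\item $\sigma$ is $C^2$, with $\sigma_\theta>0$ and $\sigma_x>0$;
\item $\mathcal A=\R^n$, and $u$ is $C^2$ and concave in $a$, with $u_{aa}$ bounded;
\item the vectors $u_a$ and $u_{a\theta}$ have no common zero;
\item every experiment has a locally bounded optimal decision rule.
\end{enumerate}
\end{definition}

Condition (iii) is a nondegeneracy requirement: the ideal action responds to the state. The leading example has $u=-(a-\theta)^2$, additive noise, a prior with finite variance, and bounded $D$. There (iv) holds because the posterior mean is within $\sup D$ of the signal.

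\section{Optimal Experiments}

An experiment is optimal if it maximizes the net benefit $V_F(P)=B_F(P)-C_F(P)$ over $\mathcal E$. We first give conditions for existence. We then state the dominance results, and finally examine their limits.

\subsection{Existence of an Optimal Experiment}

Our theorems do not assume that an optimum exists. The next lemma identifies a setting in which one does.

\begin{lemma}\label{lm:exist}
Suppose that $D$ and the support of $F$ are compact, $\sigma$ satisfies Definition \ref{def:smooth}(i), $u$ is continuous, and $\Gamma$ is weakly lower semicontinuous. Suppose also that there is a compact $A'\subseteq\mathcal A$ such that every experiment has an optimal rule with values in $A'$. Then an optimal experiment exists.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\subsection{Strict Uniform Dominance Principle}

We say that \emph{strict uniform dominance} holds if for every non-uniform $P\in\mathcal E$ there is a uniform $H\in\mathcal E$ with
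\[
V_F(H)>V_F(P).
\]
In that case every optimal experiment is uniform.

\begin{theorem}[Strict Uniform Dominance Principle]\label{thm:main}
If the prior is absolutely continuous, the decision problem is smooth, and the cost is regular, then strict uniform dominance holds at every price $\lambda>0$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For instance, take quadratic loss, additive noise, a compact $D$, a compactly supported prior with a density, and the concentration index as the cost. By Lemma \ref{lm:exist} and Theorem \ref{thm:main}, optimal experiments exist and all of them are uniform. A convex cost may lead the decision-maker to use many noise levels, but she assigns only one to each state.

Experiments that are not optimal are dealt with by approximation.

\begin{proposition}\label{prop:approx}
If $F$ is atomless, then for every $P\in\mathcal E$ and $\varepsilon>0$ there is a uniform $H\in\mathcal E$ with $H^F=P^F$ and $B_F(H)\ge B_F(P)-\varepsilon$.
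\end{proposition}
\begin{proof}See Appendix.\end{proof}

The main work is to show that a non-uniform experiment cannot be optimal. For intuition, consider two states at distance $r$, each mixing a narrow and a wide noise interval. Move some weight toward the narrow interval in one state, and the same weight toward the wide interval in the other. If the noise levels in the two states differ by $O(r)$, the convexity of the cost contributes a loss of order $r^2$. The signal distribution, however, changes by order one on the short interval $I$ between two corresponding edges. Adapting the action on $I$ yields a gain of order $r^2/\Pr(s\in I)$, which is much larger.

The proof has to remove two obstacles. The noise levels are not known to vary continuously with the state, and the gain disappears if the action at the edge is already ideal for the states involved. We first deduce from optimality that the levels are Lipschitz in the state on a set of positive measure. We then handle the second obstacle by perturbing eight states at once.

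When the cost is of concave type, the restrictions on the prior and on the decision problem can be relaxed.

\begin{theorem}\label{thm:concave}
Let the cost be of concave type and let $F$ be any prior.
\begin{enumerate}[(i)]
\item For every $\lambda>0$ and $P\in\mathcal E$ there is a uniform $H\in\mathcal E$ with $V_F(H)\ge V_F(P)$.
\item Strict uniform dominance holds for all but countably many $\lambda>0$.
\item If $\mathcal A=\R^n$ and $u$ is concave and differentiable in $a$, strict uniform dominance holds for every $\lambda>0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Strictness matters in games, where replacing one best response by another can destroy an equilibrium. Suppose that players choose experiments privately, at costs of concave type, and that their noises are independent given the state. The strategies of the others then induce a utility $u(\theta,a)$ for each player. Whenever these utilities satisfy our integrability assumptions and the hypothesis of part (iii), which needs no continuity in $\theta$, the equilibrium experiments must be uniform.

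\subsection{Limits of the Principle}

Our first example shows that exceptional prices do occur in Theorem \ref{thm:concave}(ii). It also shows that, with binary actions, a regular cost can overturn even weak dominance.

\begin{example}[Binary actions]
Let noise be additive, $D=(0,1]$, $\lambda=1$, and let $F$ be uniform on $\{0.6\le|\theta|\le0.8\}$. Let $\mathcal A=\{0,1\}$, with $u=a\operatorname{sgn}\theta$ on the support of $F$. Start with the linear cost $\Gamma_0(Q)=1-\int|x|\,dQ$. Fix $\theta\in[0.6,0.8]$, and use level $\delta$ in state $\theta$ and level $\delta'$ in state $-\theta$. Under any rule, the sum of the expected utilities in these states is at most the total variation distance between their signal distributions. Hence the sum of the net payoffs is at most
\begin{equation}\label{eq:binary}
1-\frac{(\delta+\delta'-2\theta)_+}{2\max(\delta,\delta')}-2+\frac{\delta+\delta'}2\;\le\;\theta-1.
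\end{equation}
The rule $\one\{s>0\}$ attains $\theta-1$ both at $\delta=\delta'=\theta$ and at $\delta=\delta'=1$. So the non-uniform experiment $P_\theta=\frac14H_{|\theta|}+\frac34H_1$ is optimal for $\Gamma_0$.

Now consider
\[
\Gamma(Q)=\Gamma_0(Q)+\sum_{k\ge1}\frac1{k4^k}\Bigl(\int|x|^k\,d(Q-P^F)\Bigr)^2 .
\]
This cost is regular: its marginal noise cost has slope at most $-1+2\sum_k4^{-k}=-1/3$ on $[0,1]$, and $K_Q=\sum_k k4^{-k}$ works. Moments determine distributions on $[0,1]$, so an experiment is optimal for $\Gamma$ exactly when it is optimal for $\Gamma_0$ and has averaged noise $P^F$.

Suppose a uniform $H$, with optimal rule $\psi$, is optimal for $\Gamma_0$. For almost every $\theta$ both bounds are attained. Equality in \eqref{eq:binary} requires $\delta+\delta'=2\theta$, or else $\delta+\delta'>2\theta$ and $\max(\delta,\delta')=1$. Attaining the total variation bound requires $\psi$ to select the state with the larger signal density. If $\min(\delta,\delta')<1$, it follows that $\psi=\one\{s>t\}$ almost everywhere on $(-0.6,0.6)$ for some $|t|\le0.4$, and that each of the two levels that is below $1$ equals the distance from its state to $t$. As $t$ is determined by $\psi$, it does not depend on $\theta$. The distribution of noise levels under $H$ therefore has a density on $(0,1)$ with values in $\{0,2.5,5\}$. Under $P$ this density is $1.25$ on $[0.6,0.8]$. Thus $H^F\ne P^F$, and under $\Gamma$ every uniform experiment is strictly worse than $P$.
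\end{example}

\begin{example}[Atoms]
Let $\theta=\pm1$ with equal probability, $u=-(a-\theta)^2$, $D=[1,2]$, $\lambda=1$, and let noise be additive. If the signal densities in the two states are $p_+$ and $p_-$, the expected loss is $\int 2p_+p_-/(p_++p_-)\,ds$. It equals $0.095$ for $P_\theta=0.9H_1+0.1H_2$, and $1-2/(\delta+\delta')$ for a uniform experiment with levels $\delta,\delta'$. Put $y(Q)=\int(|x|-\frac32)_+\,dQ$ and
\[
\Gamma(Q)=\bigl(1-y(Q)/y(P^F)\bigr)_+^2 .
\]
This is a nonincreasing function of $y$ with a Lipschitz derivative, so it is regular, and $V_F(P)=-0.095$. A uniform experiment with both levels at most $3/2$ costs $1$. Any other has $\delta+\delta'>5/2$, and hence a loss above $0.2$. So $P$ is strictly better than every uniform experiment.
\end{example}

Some restriction on the cost is also needed, even if raising noise levels never raises the cost.

\begin{proposition}\label{prop:capacity}
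There are a smooth decision problem with additive noise and $D=[\frac1{10},1]$, an absolutely continuous prior, and a distribution $\nu^\circ$ on $D$ with the following property. Among experiments whose distribution of noise levels weakly first-order stochastically dominates $\nu^\circ$, the benefit $B_F$ has a unique maximizer, and this maximizer is not uniform.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Since $P^F$ determines the distribution of noise levels, we can let $\Gamma$ be zero on these experiments and a large constant on all others. Weak dominance then fails, so Proposition \ref{prop:approx} is false with $\varepsilon=0$. Our results do not settle whether Theorem \ref{thm:main} extends to atomless singular priors.

\appendix
\section{Proofs}

Under Definition \ref{def:smooth}(i), let $S(\theta,\delta)=[\sigma(\theta,-\delta),\sigma(\theta,\delta)]$, and let $J(\theta,s)=1/\sigma_x(\theta,x)$, where $x$ solves $\sigma(\theta,x)=s$. Then $J$ is positive and $C^1$. Given $(\theta,\delta)$, the signal has density
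\[
h(\theta,\delta,s)=\frac{J(\theta,s)}{2\delta}\,\one\{s\in S(\theta,\delta)\}.
\]

\begin{proof}[\textup{\textbf{Proof of Lemma \ref{lm:exist}}}]
The measures $\gamma_P$ are exactly the distributions on $\R\times D$ with first marginal $F$. They form a weakly compact set, on which $P^F$ depends continuously on $\gamma_P$. It suffices to prove continuity of
\[
B_F(P)=\int\max_{a\in A'}\int u(\theta,a)h(\theta,\delta,s)\,d\gamma_P\,ds.
\]
Let $\gamma_k\to\gamma$. For all but countably many $s$, the sets $\{\sigma(\theta,\pm\delta)=s\}$ are $\gamma$-null. For such $s$ the inner integral converges for each $a$, and uniformly on $A'$ by equicontinuity. On the relevant states and levels, $h$ is bounded and vanishes for $s$ outside a compact set. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{prop:approx}}}]
There is a rule $\psi$ with values in a compact set $A'$ and $U(P,\psi)\ge B_F(P)-\varepsilon$. Indeed, if $\mathcal A=\R^n$, replace an optimal rule by $0$ where its norm is large and use dominated convergence. Let $w(\theta,\delta)=\int u(\theta,\psi(\sigma(\theta,x)))\,dH_\delta(x)$. This function is Borel in $\theta$, continuous in $\delta$, and bounded in absolute value by the integrable function $b(\theta)=\max_{A'}|u(\theta,\cdot)|$. Choose a compact interval $D_0\subseteq D$ with $\int(b+1)\one\{\delta\notin D_0\}\,d\gamma_P\le\varepsilon$.

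Since $C(D_0)$ is separable, we can partition the states into countably many Borel sets $E_j$, on each of which $b$ varies by at most $1$ and $w(\theta,\cdot)$ varies by at most $\varepsilon$ in $C(D_0)$. As $F$ is atomless, composing a distribution function with a quantile function gives a Borel map that sends $F|_{E_j}$ to $\gamma_P(E_j\times\cdot)$. These maps define a uniform experiment $H$ with $\gamma_H(E_j\times\cdot)=\gamma_P(E_j\times\cdot)$ for all $j$. In particular $H^F=P^F$.

The integrals of $w$ over $\{\delta\in D_0\}$ under $\gamma_H$ and $\gamma_P$ differ by at most $2\varepsilon$. Over the complement, each is at most $\varepsilon$ in absolute value. Hence $B_F(H)\ge U(H,\psi)\ge B_F(P)-5\varepsilon$, and $\varepsilon$ was arbitrary.
\end{proof}

Both theorems use the following perturbation. Given $P$, let $m$ be the measure on triples $z=(\theta,\delta_1,\delta_2)$ defined by
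\[
dm=\one\{\delta_1<\delta_2\}\,d\nu_\theta(\delta_1)\,d\nu_\theta(\delta_2)\,dF(\theta).
\]
Then $P$ is uniform if and only if $m=0$. Each $(\theta,\delta_i)$-marginal of $m$ is at most $\gamma_P$.

\begin{lemma}\label{lm:transfer}
For each Borel function $g$ of $z$ with $|g|\le1$ there is $P^g\in\mathcal E$ such that $\gamma_{P^g}\le2\gamma_P$ and, for every $\gamma_P$-integrable $X$,
\[
\int X\,d\gamma_{P^g}-\int X\,d\gamma_P=\int g(z)\,[X(\theta,\delta_1)-X(\theta,\delta_2)]\,dm(z).
\]
\end{lemma}
\begin{proof}
Multiply $\nu_\theta$ by the function
\[
\delta\mapsto1+\int_{\delta'>\delta}g(\theta,\delta,\delta')\,d\nu_\theta(\delta')-\int_{\delta'<\delta}g(\theta,\delta',\delta)\,d\nu_\theta(\delta').
\]
It takes values in $[0,2]$. By Fubini's theorem it has mean one and gives the stated identity.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:main}}}]
Absorb $\lambda$ into $\Gamma$. If $P$ is not optimal, apply Proposition \ref{prop:approx} to a strictly better experiment. It remains to derive a contradiction when $P$ is optimal and $m\neq0$.

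Let $\psi$ be a locally bounded optimal rule for $P$. Write $Q=P^F$, $c=c_Q$ and $K=K_Q$, and let $M>0$ bound the operator norm of $u_{aa}$. By optimality and \eqref{eq:regular}, every experiment $P'$ and rule $\psi'$ satisfy
\begin{equation}\label{eq:opt}
U(P',\psi')-U(P,\psi)-\int c\,d\bigl((P')^F-Q\bigr)-K\|(P')^F-Q\|^2\le0.
\end{equation}
Define $\phi(\theta,s)=u_a(\theta,\psi(s))J(\theta,s)$. Both $\phi$ and $\phi_\theta=u_{a\theta}J+u_aJ_\theta$ are continuous functions of $(\theta,s,\psi(s))$. Hence, on bounded sets of $(\theta,s)$, they are bounded, and continuous in $\theta$ uniformly in $s$. By Definition \ref{def:smooth}(iii) and compactness,
\begin{equation}\label{eq:nondeg}
|\phi|+|\phi_\theta|\ \text{ is bounded away from zero on bounded sets.}
\end{equation}

\medskip\noindent\emph{Step 1: A first-order condition.} Let
\[
W(\theta,\delta)=\int\bigl[u(\theta,\psi(\sigma(\theta,x)))-c(x)\bigr]\,dH_\delta(x),
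\]
which is continuous in $\delta$. We claim that $\delta$ maximizes $W(\theta,\cdot)$ over $D$ for $\gamma_P$-almost every $(\theta,\delta)$. Otherwise, using a countable dense subset of $D$, we find $\delta'\in D$ and a compact set $E\subseteq\R\times D$ with $\gamma_P(E)>0$ on which $W(\theta,\delta')>W(\theta,\delta)$. Move a fraction $t$ of the mass in $E$ to level $\delta'$, keeping states and the rule fixed. The left side of \eqref{eq:opt} is then a positive multiple of $t$ minus $O(t^2)$, a contradiction.

For each $s$, the zeros of $\theta\mapsto u_a(\theta,\psi(s))$ are isolated, and so form an $F$-null set. By Fubini's theorem, for $F$-almost every $\theta$ we have $u(\theta,\psi(s))<\bar u(\theta)$ for Lebesgue-almost every $s$. Thus for $m$-almost every $z$ there are a rational vector $a^\circ$ and a rational $\kappa>0$ with
\begin{equation}\label{eq:regret}
\int u(\theta,\psi(\sigma(\theta,x)))\,dH_{\delta_i}(x)\le u(\theta,a^\circ)-\kappa,\qquad i=1,2.
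\end{equation}
By countability and inner regularity, there are one pair $(a^\circ,\kappa)$ and a compact set $Z\subseteq\{z\in\R\times D^2:\delta_1<\delta_2\}$, with $m(Z)>0$, on which \eqref{eq:regret} holds and both $\delta_i$ maximize $W(\theta,\cdot)$. Replace $Z$ by the support of $m|_Z$, so that its nonempty relatively open subsets have positive measure. On $Z$, both $\delta_1$ and $\delta_2-\delta_1$ are bounded away from zero.

Let $z\in Z$ and $\delta_i<\delta'\le\max_Z\delta_2$. Since $W(\theta,\delta')\le W(\theta,\delta_i)$, the mean of $u-c$ over $\{\delta_i<|x|\le\delta'\}$ is at most its mean over $\{|x|\le\delta_i\}$. As $c$ is nonincreasing in $|x|$, the same comparison holds for $u$. By \eqref{eq:regret}, the mean of $u(\theta,a^\circ)-u(\theta,\psi)$ over the first set is at least $\kappa$. Concavity gives $u(\theta,a^\circ)-u(\theta,\psi)\le|u_a(\theta,\psi)|\,|a^\circ-\psi|$, and $\psi$ is locally bounded. Changing variables from $x$ to $s$, we obtain $\kappa'>0$, independent of $z$, $i$ and $\delta'$, such that
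\begin{equation}\label{eq:edge}
\int_{S(\theta,\delta')\setminus S(\theta,\delta_i)}|\phi(\theta,s)|\,ds\ge2\kappa'(\delta'-\delta_i).
\end{equation}

\medskip\noindent\emph{Step 2: A second-order condition.} For a triple $z$, define
\[
\Psi_z=H_{\delta_1}-H_{\delta_2},\qquad
\Phi_z(s)=\phi(\theta,s)\left[\frac{\one\{s\in S(\theta,\delta_1)\}}{2\delta_1}-\frac{\one\{s\in S(\theta,\delta_2)\}}{2\delta_2}\right].
\]
Both are locally Lipschitz maps from $\R\times(0,\infty)^2$ to $L^1$. Let $\pi$ be the distribution of the signal under $P$. We claim that, for every bounded interval $I$ and all finite collections of points $z_l\in Z$ and numbers $\alpha_l$,
\begin{equation}\label{eq:second}
\int_I\Bigl|\sum_l\alpha_l\Phi_{z_l}(s)\Bigr|\,ds\le\sqrt{2MK\pi(I)}\;\Bigl\|\sum_l\alpha_l\Psi_{z_l}\Bigr\|.
\end{equation}

Take $g$ with $|g|\le1$ that vanishes outside $Z$, and set $\Phi^g=\int g\,\Phi_z\,dm$ and $\Psi^g=\int g\,\Psi_z\,dm$. Take $\beta>0$ and a Borel function $v:\R\to\R^n$ with $|v|\le\one_I$. For $|t|\le1$, apply \eqref{eq:opt} to $P^{tg}$ and $\psi+t\beta v$, using
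\[
u(\theta,\psi+t\beta v)\ge u(\theta,\psi)+t\beta\,u_a(\theta,\psi)\cdot v-\tfrac12Mt^2\beta^2\one_I .
\]
The middle term is integrable, because concavity gives
\begin{equation}\label{eq:gradient}
\sup_{|a|\le N}|u_a(\theta,a)|\le2\max_{|a|\le N+1}|u(\theta,a)|.
\end{equation}
By Lemma \ref{lm:transfer}, for a finite constant $A$,
\[
tA+t^2\Bigl[\beta\int v\cdot\Phi^g\,ds-\tfrac12M\beta^2\pi(I)-K\|\Psi^g\|^2\Bigr]+O(|t|^3)\le0.
\]
Adding the inequalities for $t$ and $-t$ and letting $t\to0$ shows that the bracket is nonpositive. Choose $v$ in the direction of $\Phi^g$ on $I$, divide by $\beta$, and optimize over $\beta$. This gives $\int_I|\Phi^g|\,ds\le\sqrt{2MK\pi(I)}\,\|\Psi^g\|$. By homogeneity the inequality holds for every bounded $g$ that vanishes outside $Z$. Now take $g=\sum_l\alpha_l\one_{N_l}/m(N_l)$, where the $N_l$ are neighborhoods in $Z$ that shrink to the $z_l$. Continuity of $\Phi$ and $\Psi$ yields \eqref{eq:second}.

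Since $\pi$ is absolutely continuous, the factor $\sqrt{2MK\pi(I)}$ tends to zero uniformly with the length of $I$.

\medskip\noindent\emph{Step 3: Noise levels are locally Lipschitz in the state.} Use the maximum norm on triples. We claim that there are $L,r_0>0$ such that $|z-z'|\le L|\theta-\theta'|$ whenever $z,z'\in Z$ and $|z-z'|\le r_0$.

If not, there is a sequence of pairs with $0<r=|z-z'|\to0$ and $|\theta-\theta'|=o(r)$. Passing to a subsequence and exchanging $z$ and $z'$ if needed, we have $\delta_i'-\delta_i=r$ for a fixed $i$. By \eqref{eq:edge}, one of the two components $I$ of $S(\theta,\delta_i')\setminus S(\theta,\delta_i)$ satisfies $\int_I|\phi(\theta,s)|\,ds\ge\kappa'r$. Its length is $O(r)$.

Let $z''=(\theta,\delta_1',\delta_2')$. For small $r$, the endpoints of the intervals with index $3-i$ stay away from $I$. Hence, on $I$,
\[
|\Phi_{z''}(s)-\Phi_z(s)|=|\phi(\theta,s)|\Bigl(\frac1{2\delta_i'}+O(r)\Bigr).
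\]
Moreover $\int|\Phi_{z'}-\Phi_{z''}|\,ds=O(|\theta-\theta'|)=o(r)$. So $\int_I|\Phi_{z'}-\Phi_z|\,ds$ is at least a positive constant times $r$. But $\|\Psi_{z'}-\Psi_z\|=O(r)$, so by \eqref{eq:second} this integral is $o(r)$. This proves the claim.

\medskip\noindent\emph{Step 4: Choosing nearby states.} Intersect $Z$ with a closed ball of radius $r_0/2$ centered in $Z$. By Step 3, the result is the graph $z(\theta)=(\theta,\delta_1(\theta),\delta_2(\theta))$ of a Lipschitz map on a compact set $T$. We have $F(T)>0$, so $T$ has positive Lebesgue measure. Extend $\delta_2(\cdot)$ to a Lipschitz function on $\R$, and choose a Lebesgue density point $\theta_0\in T$ at which it is differentiable.

Let $\epsilon=1$ if this derivative is nonnegative, and $\epsilon=-1$ otherwise. The edge $e(\theta)=\sigma(\theta,\epsilon\delta_2(\theta))$ then has derivative $\dot e>0$ at $\theta_0$. As $\theta_0$ is a density point, for $r\downarrow0$ we can choose
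\[
\theta_j\in T,\qquad\theta_j=\theta_0+\epsilon jr+o(r),\qquad j=1,\dots,8.
\]
For $j=0,\dots,8$, write $z_j=z(\theta_j)$ and $e_j=e(\theta_j)=e_0+\epsilon j\dot er+o(r)$. These edges move outward as $j$ increases. For small $r$ they stay away from the narrow intervals and from the opposite edges. Therefore, for $s$ strictly between $e_{j-1}$ and $e_j$,
\begin{equation}\label{eq:stairs}
\Phi_{z_l}(s)=-\frac{\phi(\theta_l,s)}{2\delta_2(\theta_l)}\,\one\{l\ge j\},\qquad l=0,\dots,8.
\end{equation}
Apply \eqref{eq:second} to $\Phi_{z_8}-\Phi_{z_0}$ on the interval $I$ between $e_0$ and $e_8$. By \eqref{eq:stairs}, $\int_I|\phi(\theta_8,s)|\,ds=o(r)$. Since $\phi_\theta$ is locally bounded,
\begin{equation}\label{eq:small1}
\int_I|\phi(\theta_0,s)|\,ds=o(r).
\end{equation}

\medskip\noindent\emph{Step 5: Perturbing eight states.} Given $b\in\R^4$, set $\alpha_l=(-1)^l\,2\delta_2(\theta_l)\,b_{\lceil l/2\rceil}$ for $l=1,\dots,8$. For each $r$, the three homogeneous linear equations
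\[
\sum_l\alpha_l=0,\qquad\sum_l\alpha_l\delta_1(\theta_l)=0,\qquad\sum_l\alpha_l\delta_2(\theta_l)=0
\]
have a solution $b$ with $\max_p|b_p|=1$.

Put $\dot H_\delta(x)=-x\,\one\{|x|<\delta\}/(2\delta^2)$. Then $\|H_{\delta+\eta}-H_\delta-\eta\dot H_\delta\|=O(\eta^2)$. Indeed, the function inside the norm is $O(\eta^2)$ on the smaller support, $O(|\eta|)$ on two strips of length $|\eta|$, and zero elsewhere. Expand around $\delta_1(\theta_0)$ and $\delta_2(\theta_0)$. The three equations cancel the constant and linear terms, so
\begin{equation}\label{eq:cancel}
\Bigl\|\sum_l\alpha_l\Psi_{z_l}\Bigr\|=O(r^2).
\end{equation}

Some tail sum $\tau=\sum_{p\ge q}b_p$, with $1\le q\le4$, satisfies $|\tau|\ge1/2$. Let $I'\subseteq I$ be the open interval between $e_{2q-2}$ and $e_{2q-1}$. By \eqref{eq:stairs}, uniformly for $s\in I'$,
\[
\sum_l\alpha_l\Phi_{z_l}(s)=-\sum_{p\ge q}b_p\bigl[\phi(\theta_{2p},s)-\phi(\theta_{2p-1},s)\bigr]=-\epsilon\tau r\,\phi_\theta(\theta_0,s)+o(r).
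\]
By \eqref{eq:second} and \eqref{eq:cancel}, the norm of the left side has integral $o(r^2)$ over $I'$. Thus $\int_{I'}|\phi_\theta(\theta_0,s)|\,ds=o(r)$. Together with \eqref{eq:small1}, this gives
\[
\int_{I'}\bigl(|\phi(\theta_0,s)|+|\phi_\theta(\theta_0,s)|\bigr)\,ds=o(r).
\]
Since $I'$ has length $\dot er+o(r)$, this contradicts \eqref{eq:nondeg}.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Theorem \ref{thm:concave}}}]
Fix $P$ with optimal rule $\psi$. Let $c=c_{P^F}$ and $L(P')=U(P',\psi)-\lambda\int c\,d(P')^F$. For every $P'$,
\begin{equation}\label{eq:two}
B_F(P')\ge U(P',\psi),\qquad\Gamma((P')^F)\le\Gamma(P^F)+\int c\,d\bigl((P')^F-P^F\bigr).
\end{equation}
Hence $V_F(P')-V_F(P)\ge L(P')-L(P)$.

(i) For $t\in(0,1)$, let $H^t$ be the uniform experiment whose level in state $\theta$ is the $t$-quantile of $\nu_\theta$. By Fubini's theorem, $L(P)=\int_0^1L(H^t)\,dt$. So $L(H^t)\ge L(P)$ for some $t$, and then $V_F(H^t)\ge V_F(P)$.

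By (i), strict uniform dominance can fail only if some non-uniform $P$ is optimal. Suppose so. Then $P$ maximizes $L$. Since $L(P^g)+L(P^{-g})=2L(P)$, we get $L(P^g)=L(P)$ for every $|g|\le1$. It follows that $P^g$ is optimal and that both inequalities in \eqref{eq:two} are equalities at $P'=P^g$. In particular, $\psi$ is an optimal rule for $P^g$. The function $k(\delta)=\int c\,dH_\delta$ is strictly decreasing, so for $g\equiv1$,
\begin{equation}\label{eq:costgap}
\frac{U(P^1,\psi)-U(P,\psi)}{\lambda}=\Gamma((P^1)^F)-\Gamma(P^F)=\int[k(\delta_1)-k(\delta_2)]\,dm>0.
\end{equation}

(ii) The value $\sup_{P'}[B_F(P')-\lambda\Gamma((P')^F)]$ is a finite convex function of $\lambda>0$. If $P'$ is optimal at $\lambda$, then $-\Gamma((P')^F)$ is a subgradient there. By \eqref{eq:costgap} there are two distinct subgradients. This can happen at only countably many $\lambda$.

(iii) Let $q_\theta$ be the density of the signed measure $P^1_\theta-P_\theta$. Let $v(s)$ be a coordinate vector times $\one\{s\in I,\ |\psi(s)|\le N\}$, where $I$ is an interval with rational endpoints and $N$ is an integer. For a Borel set $E$ of states, take $g=\one_E(\theta)$. Both $U(P^g,\psi+tv)$ and $U(P,\psi+tv)$ are maximized at $t=0$, and \eqref{eq:gradient} permits differentiation under the integral. Subtracting the two first-order conditions gives
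\[
\int_E\int u_a\bigl(\theta,\psi(\sigma(\theta,x))\bigr)\cdot v(\sigma(\theta,x))\,q_\theta(x)\,dx\,dF(\theta)=0.
\]
So for almost every $\theta$ the inner integral vanishes for all of these countably many $v$. As $\sigma(\theta,\cdot)$ is a homeomorphism, $u_a(\theta,\psi(\sigma(\theta,x)))\,q_\theta(x)=0$ for almost every $x$. By concavity, the utility equals $\bar u(\theta)$ almost everywhere on $\{q_\theta\ne0\}$. Since $\int q_\theta\,dx=0$, we obtain $U(P^1,\psi)=U(P,\psi)$, contradicting \eqref{eq:costgap}.
\end{proof}

\begin{proof}[\textup{\textbf{Proof of Proposition \ref{prop:capacity}}}]
We take $u=-w(\theta)(a-\theta)^2$ and a prior with density $1/w$ on $[0,4]$. The weight $w$ will be smooth, positive, and constant outside a compact set. The optimal rule for any experiment is then the posterior mean computed from a uniform prior on $[0,4]$, and so it does not depend on $w$. The problem is smooth. We choose the experiment first and the weight afterwards.

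\medskip\noindent\emph{Step 1: The experiment.} Let $d(\theta)=\theta/6$, and let $T'\subset(1,2)$ be a small closed interval around $3/2$. Let $\zeta:\R\to[0,1]$ be smooth and not identically zero, with support $T$ in the interior of $T'$. For small $p\ge0$, let $P_{(p)}$ use level $d(\theta)$ with probability $p\zeta(\theta)$, and level $1$ otherwise. Let $\psi_p:(-1,5)\to[0,4]$ be its optimal rule.

The value $\psi_0(s)$ is the midpoint of $[s-1,s+1]\cap[0,4]$. For $p>0$, the numerator and denominator of the posterior mean change by $p$ times smooth functions supported in $[0,3]$. So $\psi_p\to\psi_0$ uniformly as $p\to0$, and all derivatives converge on compact subsets of $(-1,1)\cup(1,3)$. Define
\[
G_p(\theta,\delta)=\int(\psi_p(\theta+x)-\theta)^2\,d(H_1-H_\delta)(x).
\]
Near $(\frac32,\frac14)$, direct integration gives $G_0=\Lambda(\theta)-\delta^2/3$, where $\Lambda(\theta)=\frac16[1+\theta^3/4-(\theta-1)^3]$. At that point $G_0=17/64$ and $\Lambda'=5/32$, so $\partial_\theta\partial_\delta\log G_0=2\delta\Lambda'/(3G_0^2)>0$. Also $\partial_\delta G_0<0$ on $T'\times D$, because $\psi_0$ is strictly increasing and $\psi_0(\theta)=\theta$ on $T'$.

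The derivative $\partial_\delta G_p$ involves only values of $\psi_p$. Higher derivatives of $G_p$ near $(\frac32,\frac14)$ involve derivatives of $\psi_p$ only near $\frac12,\frac54,\frac74,\frac52$. We can therefore fix $T'$ so that, for all small $p$, the function $G_p$ is smooth near $T'\times d(T')$ and
\[
G_p\ge c_0,\quad\partial_\theta\partial_\delta\log G_p\ge c_0\ \text{ on }T'\times d(T'),\qquad\partial_\delta G_p\le-c_0\ \text{ on }T'\times D.
\]
Here and below, $c_0,c_1,c_2,C$ are positive constants independent of $p$, and $C$ may change between occurrences.

\medskip\noindent\emph{Step 2: The weight.} Define $w_1$ on $T'$ by $w_1(\frac32)=1$ and $(\log w_1)'(y)=-(\partial_\theta\log G_p)(y,d(y))$. For $t,\theta\in T'$,
\[
\log\frac{w_1(\theta)G_p(\theta,d(t))}{w_1(t)G_p(t,d(t))}=\int_t^\theta\!\int_{d(y)}^{d(t)}(\partial_\theta\partial_\delta\log G_p)(y,\delta)\,d\delta\,dy\le-\frac{c_0}{12}(\theta-t)^2.
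\]
For $\delta\in[d(t),1]$, put $\rho=|\theta-t|+\delta-d(t)$. Using $\partial_\delta G_p\le-c_0$, we get
\[
w_1(\theta)G_p(\theta,\delta)\le w_1(t)G_p(t,d(t))-c_1\rho^2.
\]
Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $T$, and supported in the interior of $T'$. Let $w=\chi w_1+(1-\chi)w_0$, where the constant $w_0>0$ is so small that $w_0\sup|G_p|\le\frac12\min_{t\in T}w_1(t)G_p(t,d(t))$ for all small $p$. Rescale $w$ so that $\int_0^4d\theta/w=1$. Then $w$, $1/w$ and $w'$ are bounded uniformly in $p$. Since $\rho$ is bounded,
\begin{equation}\label{eq:gap}
w(\theta)G_p(\theta,\delta)\le w(t)G_p(t,d(t))-c_2\rho^2\qquad(t\in T,\ \theta\in[0,4],\ d(t)\le\delta\le1).
\end{equation}

\medskip\noindent\emph{Step 3: Comparison under a fixed rule.} For $p>0$, let $\nu^\circ$ be the distribution of levels under the non-uniform experiment $P_{(p)}$. Let $P$ be any experiment whose distribution of levels dominates $\nu^\circ$. We can couple $(\theta,\delta)\sim\gamma_P$ and $(t,\delta^\circ)\sim\gamma_{P_{(p)}}$ so that $\delta\ge\delta^\circ$. Let $\mu$ be the distribution of $(t,\theta,\delta)$ restricted to the event $\delta^\circ<1$, and let $\Delta=\int\rho^2d\mu$. The $t$-marginal of $\mu$ has density at most $Cp$. For bounded $X$ with $X(\cdot,1)=0$,
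\begin{equation}\label{eq:couple}
\int X\,d\gamma_P-\int X\,d\gamma_{P_{(p)}}=\int[X(\theta,\delta)-X(t,d(t))]\,d\mu.
\end{equation}
The two experiments have the same state marginal, so $\Delta=0$ implies $P=P_{(p)}$. Taking $X=wG_p$ and using \eqref{eq:gap} gives
\begin{equation}\label{eq:fixed}
U(P,\psi_p)-B_F(P_{(p)})\le-c_2\Delta.
\end{equation}

\medskip\noindent\emph{Step 4: The gain from adapting the rule.} Put
\[
n(s)=\int w(\theta)h(\theta,\delta,s)\,d\gamma_P,\qquad N(s)=\int w(\theta)(\theta-\psi_p(s))h(\theta,\delta,s)\,d\gamma_P.
\]
Completing the square gives $B_F(P)-U(P,\psi_p)=\int_{-1}^5N^2/n\,ds$, with $0/0=0$. The function $N$ vanishes when $P=P_{(p)}$. So $N(s)$ equals the right side of \eqref{eq:couple} for
\[
X_s(\theta,\delta)=w(\theta)(\theta-\psi_p(s))[h(\theta,\delta,s)-h(\theta,1,s)].
\]
Letting $e(t)$ range over the four edges $t\pm d(t)$ and $t\pm1$, we obtain
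\[
|N(s)|\le C\int\rho\,d\mu+C\sum_e\int\one\{|s-e(t)|\le\rho\}\,d\mu.
\]
The Cauchy--Schwarz inequality gives $(\int\rho\,d\mu)^2\le Cp\Delta$. Each edge has slope at least $5/6$. Expanding the square and using symmetry to assume $\rho'\le\rho$,
\[
\int\Bigl(\int\one\{|s-e(t)|\le\rho\}\,d\mu\Bigr)^2ds\le2\iint2\rho\,\one\{|e(t)-e(t')|\le2\rho\}\,d\mu\,d\mu'\le Cp\Delta,
\]
where primes refer to a second copy of $\mu$. Hence $\int_{-1}^5N^2ds\le Cp\Delta$.

Fix $\eta\in(0,\frac14)$. On $[-1+\eta,5-\eta]$ we have $n\ge\eta/2-Cp$, since $P$ uses levels below $1$ with probability at most $Cp$. For small $p$, this region contributes at most $Cp\Delta/\eta$ to $\int N^2/n$. On the two remaining intervals, $X_s(t,d(t))=0$, and $X_s(\theta,\delta)\ne0$ requires $\theta$ to be within $\eta$ of $\{0,4\}$, which implies $\rho\ge\frac34$. There $|N|\le C\Delta$. Since always $|N|\le4n$, these intervals contribute at most $C\eta\Delta$. With \eqref{eq:fixed}, we conclude that
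\[
B_F(P)-B_F(P_{(p)})\le(-c_2+C\eta+Cp/\eta)\,\Delta,
\]
where $C$ is independent of $p$, $\eta$ and $P$. Choose $\eta$ small and then $p>0$ small. The coefficient of $\Delta$ is negative, so $P_{(p)}$ is the unique maximizer.
\end{proof}

\end{document}
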